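# POMDP Planning in Time Subpolynomial in the Horizon for a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for Partially Observable Markov Decision Processes (POMDPs) commonly replace the belief space by a finite cover. Their worst-case cost is a power of the effective horizon $H=1/(1-\gamma)$, with an exponent that grows with the number of states. We show that this cost is avoidable. For every fixed number of states, we give a deterministic planner that computes the optimal value and a policy to within an $\epsilon$ fraction of the value range. Its running time is $|A||O|$ times a quasi-polynomial in $\log(H|A||O|)$ and $1/\epsilon$, where $A$ and $O$ are the action and observation sets. For fixed $\epsilon$, the dependence on the horizon is therefore $H^{o(1)}$. No assumption is made on transitions or observations. The planner covers sets of value vectors at a resolution adapted to their shape. The result is theoretical: the degree of the quasi-polynomial depends on the number of states and is very large.

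## 1 Introduction

We consider an agent that acts for a long time in an environment whose state it cannot see. Its knowledge is a belief, that is, a distribution over the states $S$. Exact lookahead generates exponentially many beliefs, so planners merge those that are close.

Grover and Dimitrakakis [2021] asked what this costs in terms of the POMDP's parameters. They let the grid become coarser with depth and bound the memory by $\lceil 2H/\epsilon_{b_0}\rceil^{|S|}$, where $\epsilon_{b_0}$ is the mesh at the root. A power of $H$ is natural here, because a rounding error is made at every step.

We ask whether planning needs any power of $H$. For a fixed number of states and a fixed normalized accuracy, it does not.

### 1.1 Related work

Grid and point-based planners [Lovejoy, 1991, Pineau et al., 2003] are analysed through the density of their beliefs, or through the covering number of the reachable beliefs [Hsu et al., 2007]. In the worst case these bounds are $H^{\Omega(|S|)}$, even at constant normalized accuracy.

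Better guarantees are known under structural assumptions. These include filter stability [Kara and Yüksel, 2022], observability [Golowich et al., 2022] and decodability [Dobson et al., 2026]. Undiscounted values can be approximated in revealing POMDPs [Asadi et al., 2026] and, for reachability, in posterior-deterministic ones [Fijalkow et al., 2026]. We know of no earlier bound subpolynomial in $H$ for all POMDPs of a given size.

When the number of states grows, planning is PSPACE-hard [Papadimitriou and Tsitsiklis, 1987]. Without discounting, approximation is undecidable [Madani et al., 2003], although finite memory suffices for near-optimal average reward [Chatterjee et al., 2022]. Explicit controllers can also be large. An automaton needs order $\sqrt H$ states to distinguish coins of bias $\pm H^{-1/2}$ with constant advantage [Hellman and Cover, 1970]. Our policies are accordingly nested controllers with counters.

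We use several known ideas. Our covers are a multiplicative version of the kernels of Agarwal et al. [2004]. Lemma 5 is a finite-time relative of the martingale barriers of Sonin [2008]. The comparison with piecewise stationary policies follows Krylov [1999]. Loops are controlled by the matrix-tree theorem, as in Freidlin and Wentzell [1984].

**Contributions:**

1. We give a planner that is subpolynomial in the horizon for every fixed number of states and fixed normalized accuracy.
2. We show how to cover all finite-state controllers of a given size, including a class with counters, without unrolling them.
3. We reduce arbitrary policies to such controllers by induction on the rank of their matrix products.

**Organization.** Section 2 defines the model and the covers. Section 3 outlines the argument, states the main result and proves it. Section 4 assembles the planner.

## 2 Setting

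We give the model, then the backup equations, and then our notion of cover.

### 2.1 Model Definition

**Definition 1 (POMDP).** A POMDP has finite sets $S,A,O$, matrices $M_{a,o}(s,s')=\mathbb P(s',o\mid s,a)$, rewards $R(s,a)\in[0,R_{\max}]$ and a discount $\gamma<1$. A policy sees past actions and observations. The optimal discounted value from belief $b_0$ is $V^*(b_0)\in[0,HR_{\max}]$.

Add two absorbing states, *win* and *lose*. Each step is absorbed with probability $1-\gamma$, and then wins with probability $R(s,a)/R_{\max}$. A policy's winning probability is its value divided by $HR_{\max}$. We work in this model, with $n=|S|+2$ states.

The letter $C$ and all implied constants depend only on $n$. We write $|\cdot|$ for the sum of absolute entries and $\mathrm{sv}_r$ for the $r$-th singular value. Matrix inequalities are entrywise.

### 2.2 Equations

A *plan* is a finite family $(M_w)$ of nonnegative $n\times n$ matrices whose sum is stochastic. The index $w$ is the observed outcome. A *payoff* is a positive $n\times d$ matrix, with one column for each of $d$ objectives. Assigning payoffs $f_w$ to the outcomes gives the *α-vector*

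$$\alpha=\sum_w M_wf_w .$$

For a class $\mathcal C$ of plans and a convex set $K$, let $\mathcal C(K)$ be the convex hull of the α-vectors with all $f_w\in K$. Classes contain the plan that stops immediately. They allow coin tosses and the merging of outcomes, neither of which changes $\mathcal C(K)$.

Plans compose into trees. An edge $ij$ carries a matrix $M_{ij}$, and $M_i$ is the product from the root to $i$. We use three derived classes.

- $\mathcal C^L$ consists of the trees of depth at most $L$.
- $\mathrm{FSC}_Q(\mathcal C)$ consists of the controllers with $Q$ nodes. Each node runs a plan whose outcome selects the next node or stops. From every node and state, the expected number of plans run is at most $T$.
- $\mathcal M_k(\mathcal C)$ consists of the trees of depth at most $T$ that admit $N$ subspaces of dimension $k$, called *modes*, such that each edge into an internal node has all its rows in one mode.

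### 2.3 Cover sets

**Definition 2.** For a convex set $K$ of payoffs, $\sigma\in K^\delta$ if some *witness* $\sigma''\in K$ satisfies

$$\sigma''\le2\sigma,\qquad \sigma+\delta\sigma''\in(1+\delta)K .$$

A finite set $F'$ is a *$\delta$-cover* of any subset of $(\operatorname{conv}F')^\delta$.

The permitted error is thus small relative to each entry, and also relative to the width of $K$ in each direction. The set $K^\delta$ is convex, grows with $\delta$, and satisfies $\mathcal C(K^\delta)\subset\mathcal C(K)^\delta$.

We often use *padding*. Suppose $\sigma''\in K$, $\sigma+t\sigma''\in(1+t)K$ and $t\sigma''\le(2t+s)\sigma$, with $s,t\le1/10$. Adding $2s$ times the point $(\sigma+t\sigma'')/(1+t)$ to the witness shows that $\sigma\in K^{t+2s}$. In particular,

$$(K^{\delta'})^{\delta}\subset K^{\delta+\delta'+10\delta\delta'}\qquad(\delta,\delta'\le1/25).\tag{1}$$

Sizes are measured by parameters $(u,T)$, with $u$ above a large constant and $2^u\le T\le2^{2^u}$. A quantity is *moderate* if it is at most $2^{u^{O(1)}}$. The letter $\Lambda$ denotes a moderate quantity that may change between occurrences. Put $\nu=\exp(-4^u)$. Quantities bounded by $\nu^{\Omega(1)}T^{u^{O(1)}}$ are *negligible*. They are smaller than every tolerance $T^{-u^{O(1)}}$ that we use.

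A set is *fat* if it is the convex hull of cubes of a common radius $T^{-u^{O(1)}}$, much smaller than its entries. If $K$ is fat, a negligible change to a point of $K^\delta$ increases $\delta$ negligibly: add a little of a nearby cube's centre to the witness. We fatten covers as needed.

**Definition 3.** A *query* consists of $\delta\in[2^{-u},1/25]$ and a set $F$ of at most $2^u$ payoffs, with $d\le u$ and $O(\log T)$-bit entries in $[1/T,T]$. An *answer* for $\mathcal C$ is a $\delta$-cover of $\mathcal C(\operatorname{conv}F)$ that is *sound*: each of its points is within $T^{-2}$ of the α-vector of a specified policy of the POMDP, with payoffs in $F$.

A class $\mathcal D$ *reduces to* $\mathcal C$ if its queries can be answered in moderate time using queries for $\mathcal C$ with parameters $(u^{O(1)},T^{u^{O(1)}})$. The numbers $L,Q,N$ defining $\mathcal D$ are at most $2^u$.

A bounded number of reductions compose to a reduction.

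## 3 Analysis

Along a policy tree, products of matrices gradually lose rank. We cut the tree into pieces on which $r$ singular values stay large. Moderately many such pieces make $\mathrm{sv}_r$ negligible. Grouped together, they form a single step, or *link*, of a piece of rank $r-1$.

A piece may still have about $H$ links, so we cannot lose a fixed amount per link. Instead we give the links *charges* with moderate expected sum. We show that a finite controller can undo a link, up to an error proportional to its charge. This has two consequences.

- The belief can be reset occasionally to one of a few $r$-dimensional subspaces, at small total loss.
- When the belief already lies in such subspaces, the piece can be imitated by stationary controllers with a counter.

### 3.1 Main Result

**Theorem 1.** For every fixed $|S|$ there are a constant $c$ and a deterministic algorithm with the following property. Given a POMDP, a belief $b_0$ and $\epsilon\in(0,1/4)$, it outputs a number $\hat V$ and a description of a randomized policy $\pi$ with

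$$|\hat V-V^*(b_0)|\le\epsilon HR_{\max},\qquad V^\pi(b_0)\ge V^*(b_0)-\epsilon HR_{\max}.$$

Apart from reading and rounding the input, its time and memory are

$$O\big(|A||O|\exp(\log^c\ell)\big),\qquad \ell=\frac{\log(2H|A||O|)}{\epsilon}.$$

It follows from the case $k=n$, $N=1$ of the next statement.

**Theorem 2.** For every $k\le n$ and every class $\mathcal C$, the class $\mathcal M_k(\mathcal C)$ reduces to $\mathcal C$.

### 3.2 Proofs

#### 3.2.1 Covering controllers

We use two published results.

- Consider real first-order formulas with $v$ variables, boundedly many quantifier blocks, and $s$ polynomials of degree $g$. They can be decided, and solutions sampled, in time $(sg)^{v^{O(1)}}$ times a polynomial in the bit length [Basu et al., 2006].
- For a substochastic $g\times g$ matrix $P$, the determinant and adjugate entries of $I-P$ are polynomials of degree at most $g$, with nonnegative coefficients, in the off-diagonal entries and exit probabilities of $P$. This is the matrix-tree theorem.

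**Lemma 1 (Covers).**

(a) Let a compact set of payoffs in $[1/T,T]^D$, $D=u^{O(1)}$, be given by a list or by such a formula, of moderate size and degree and with $u^{O(1)}$ variables. In moderate time one can compute a $\delta$-cover with $(D\log T/\delta)^{O(D)}$ points, each within $T^{-2}$ of the set.

(b) $\mathcal C^L$ reduces to $\mathcal C$.

(c) Let boundedly many classes $\mathcal C_i$ reduce to $\mathcal C$. Suppose that, for some moderate $1/\delta'$, every fat $K$ with entries in $[1/2T,2T]$ and all $\mathcal C_i(K)\subset K^{\delta'}$ satisfies $\mathcal D(K)\subset K^\delta$. Then $\mathcal D$ reduces to $\mathcal C$.

*Proof.* (a) Split the set into boxes in which each entry varies by a factor at most 2. In each part choose a simplex of maximal volume within the part's affine hull. All barycentric coordinates then lie in $[-1,1]$. Keep one point per occupied cell of a grid of mesh $\delta/(D+1)^2$ in these coordinates. The simplex's centroid is a witness for every point of the part. Finally round and fatten.

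(b) Back up $L$ times with precision $\delta/(CL)$, compressing by (a) each time, and use (1).

(c) Start from a fattening $K_0$ of $\operatorname{conv}F$. Obtain $K_{t+1}$ by adding fattened, compressed answers for all $\mathcal C_i(K_t)$.

For each vector $\beta$ of powers of two, consider $K_t\cap\{\sigma\le2\beta\}$. Once $K_t$ has a point below $\beta$, the logarithm of this body's volume has moderate range. So within moderately many rounds there is one in which no new $\beta$ appears and no volume grows by more than a factor $1+(\delta'/D)^{CD}$.

In that round each new body lies in the $(1+\delta'/20)$-dilate of the old one about its centroid. Padding gives $K_{t+1}\subset K_t^{\delta'/3}$. With answers of precision $\delta'/3$, the hypothesis applies to $K_t$. Output the last set, which contains $K_t$. Tolerances are divided by the number of rounds to keep it sound. □

**Lemma 2 (Controllers).** $\mathrm{FSC}_Q(\mathcal C)$ reduces to $\mathcal C$.

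*Proof.* Call a *tour* a run that lasts until it stops or has visited more than $Q/2$ nodes. A tour consists of at most $Q$ runs of controllers with at most $Q/2$ nodes, one for each successive set of visited nodes.

Choose $g=O(\log 2nQ)$ random *hubs*, and add the initial node. By averaging, for some choice a tour stops or meets a hub with probability at least $1/2$, from every node and state. An excursion between hubs is therefore within any required tolerance of $\mathrm{FSC}_{\lfloor Q/2\rfloor}(\mathcal C)^{L}$, with $L=2^{O(u)}$. For $Q=1$ it is a single plan.

Add payoff columns that record the stopping probability and the matrix leading to each hub. Add a tiny constant to all entries to make them positive. Recursively compute a $\delta'$-cover of the resulting excursion α-vectors, and let $K'$ be its convex hull.

A choice of one point of $K'$ per hub defines a linear system $\alpha=a+P\alpha$. Let $\mathcal S$ be the set of solutions at the initial hub, over all choices with $\|(I-P)^{-1}\|_\infty\le4T$. We output a cover of $\mathcal S$ from Lemma 1(a). It is sound if the inner tolerance and the added constant are smaller than the outer tolerance by a factor $T^{C}$.

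To see that it suffices, let $\sigma_q$ be the true excursion vectors, with witnesses $\sigma_q''$. For $\lambda\in[\delta',\lambda_0]$, where $\lambda_0=1/(Cg)$, the points $(1-\lambda)\sigma_q+\lambda\sigma''_q$ lie in $K'$. Their entries are within factors $1\pm\lambda$ of the true ones. By the matrix-tree theorem, $\det(I-P_\lambda)$ and $\alpha_\lambda$ are within a factor 2 of their values at $0$.

The vector $\det(I-P_\lambda)\,(\alpha_\lambda,1)$ is a polynomial in $\lambda$ of degree $O(g)$. Extrapolate it to $0$ from the Chebyshev extrema of $[\delta',\lambda_0]$. The absolute Lagrange coefficients sum to the Chebyshev polynomial evaluated at $1+O(\delta'/\lambda_0)$. The negative ones therefore have total mass $O(g^3\delta')$. Moving their terms to the other side gives $\alpha_0\in(\operatorname{conv}\mathcal S)^{O(g^3\delta')}$.

The recursion has depth at most $u+1$. Each level adds $u^{O(1)}$ columns, makes $2^{O(u)}$ calls, and divides the precision by $2^{O(u)}$ and the tolerance by $T^{O(1)}$. □

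Next we add a counter. Let each non-stopping outcome of a node's plan carry a *score* $x\in\mathbb R^e$, with $e\le u$ and $\|x\|_2\le1$. Stopping outcomes have score $0$. The scored plan is *$\theta$-balanced* if, from every state $s$,

$$\|\mathbb E_sx\|_2+\mathbb E_s\|x\|_2^2+1/T\le\theta\,\mathbb P_s(\text{stop}).\tag{2}$$

Fix a radius between $20\log T$ and $2^u$. A *patch* is a quadratic map $\varsigma$ whose values on the cube of that radius lie in $K$ and within a factor 2 of $\varsigma(0)$. A *counter controller* has $Q$ nodes with $\frac12$-balanced plans. On stopping, it pays a patch evaluated at the total score.

**Lemma 3 (Counters).** Counter controllers over $\mathcal C$ reduce to $\mathcal C$.

*Proof.* Work with pairs $(\sigma,\varsigma)$ of a payoff and a quadratic polynomial. A patch is represented by $(\varsigma(0),\varsigma)$, and a backup is

$$\Big(\sum_w M_w\sigma_w,\ \sum_w M_w\varsigma_w(\cdot+x_w)\Big).$$

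The inequality in Definition 2 is imposed only on $\sigma$. Signed coordinates are accommodated by adding a large constant to them. Lemma 1(a) covers the set of patches.

To cover one balanced plan, query $\mathcal C$ with a cover of the payoffs

$$\big(\sigma,\ \varsigma(\cdot+x),\ \varsigma(\cdot-x),\ x,\ \|x\|_2^2,\ \mathbf 1_{\rm stop}\big),$$

where the last two coordinates are treated as positive payoff entries. Reversing $x$ is a linear symmetry that commutes with backups, so we may close the answer under it. Intersect its convex hull with (2) for $\theta=0.9$, and project to the first two components.

This still covers every $\frac12$-balanced plan. Indeed, average its witness with the reflected witness. The result has mean score zero and at most twice the plan's second moment. Pad until the plan itself has weight at least $0.8$ in the witness. The witness and the covering point then satisfy (2) with $\theta=0.9$, and the precision has changed by a constant factor.

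Now repeat the proof of Lemma 2, recording also the first and second score moments on the way to each hub. The hub equations are triangular in the degree of the coefficients, with diagonal blocks $I-P$. The extrapolation thus works with denominator $\det(I-P_\lambda)^3$.

Every policy constructed is composed of $1$-balanced plans. For these, $\mathbb E_s[\exp(v\cdot x);\text{no stop}]\le1$ for all unit vectors $v$. Each coordinate of the total score therefore has tail $2\exp(-t)$. Scores outside the cube contribute less than the tolerance, so evaluating the final polynomials at $0$ is sound. Up to that tolerance, these values are within a factor 2 of the first components, so padding turns them into a cover. □

#### 3.2.2 Charges

Put $2\kappa=(2n)^{-n}$. Our remaining task is the following lemma.

**Lemma 4 (Pieces).** Consider the trees of depth at most $T$ over a class $\mathcal L$ of *links* in which every internal node $i$ satisfies

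$$\mathrm{sv}_r(M_i)\ge2\kappa|M_i|,\qquad\sum_{j\text{ internal}}\mathrm{sv}_{r+1}(M_{ij})\le\nu^{10}.$$

(A) Those that belong to $\mathcal M_r(\mathcal L)$ form a class that reduces to $\mathcal L$.

(B) If Theorem 2 holds for $k=r$, the whole class reduces to $\mathcal L$.

We apply Lemma 1(c). Assume that $K$ is fat and closed, to precision $\delta'$, under controllers over $\mathcal L$. In case (A), assume also closure under $\mathcal L^m$ and under counter controllers over $\mathcal L^m$. In case (B), assume also closure under $\mathcal M_r(\mathrm{FSC}(\mathcal L)^{m+2})$.

All size parameters are moderate, lengths up to $T^3$ are allowed, and $\delta'$ is chosen last. We include negligible perturbations of links and controllers in these classes, since fattened answers cover them too.

Fix a tree with payoffs in $K$. We first make a negligible change to it.

1. Multiply each edge matrix on both sides by $(1-\nu)I+\nu\mathbf 1\mathbf 1^\top/n$.
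2. Make $j$ a leaf if $\mathrm{sv}_{r+1}(M_{ij})>\nu^4|M_{ij}|$. Truncate the other internal edges to rank $r$. Scale by $1-\nu$, and restore stochasticity with an extra leaf.
3. Make leaves of the first nodes with $\mathrm{sv}_r(M_i)<\kappa|M_i|$. Their mass is negligible, because the changes to $M_i$ sum to $O(T\nu)$ over any antichain.

Internal edges now have rank $r$ and entries at least $\nu^3|M_{ij}|$. Modes, if present, persist.

Let $\sigma_i$ be the α-vector at $i$. Start the hidden state uniformly, and put

$$p_i=|M_i|/n,\quad p_{ij}=p_j/p_i,\quad X_i=M_i/|M_i|,\quad x_i=\mathbf 1^\top X_i .$$

For a non-root internal node, the row space $U_i$ of $X_i$ is also that of its incoming edge. Each $y\in U_i$ equals $zX_i$ with $\|z\|_2\le|y|/\kappa$. Hence

$$|y(s)|\le|y|\,x_i(s)/\kappa,\qquad |yM_{ij}|=p_{ij}|y|(1\pm\iota_{ij}/\kappa)\ \text{ if }y\ge0,\tag{3}$$

where $\iota_{ij}=|(X_j-X_i)\mathbf 1|$. For internal $j$, the matrices $X_i$ and $X_j$ have the same column space. So $|yM_{ij}|\ge\kappa p_{ij}|y|$ on $U_i$, and likewise along longer paths.

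A nonnegative function of nodes or edges is *summable* if, from every node, its expected future sum is moderate. For example, $\iota^2$ is summable because $X_i\mathbf 1$ is a bounded martingale.

Sums of a bounded summable function have exponential tails, by repeated use of Markov's inequality. Consequently, two laws whose conditional densities are within factors $\nu^{-C}$ have the same bounded summable functions.

**Lemma 5 (Thresholds).** Let $m_i(s)\in[0,1]$, evaluated along the node and hidden state, be a supermartingale. Alternatively, let it be the posterior probability of a given initial state. For every interval $[a,b]$ there are sets

$$\{m_i\ge b\}\subset A_i\subset\{m_i>a\}$$

such that, from every node, the hidden state's membership in $A_i$ changes at most $C/(b-a)^2$ times in expectation.

*Proof.* The posterior is a reverse martingale given the observations. So in both cases the process has expected quadratic variation $O(1)$. Also, the belief average of $\min(m_i,t)$ has expected total absolute drift at most 1, since its drift has constant sign.

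Split $[a,b]$ into $n+1$ open windows of width $w$, each carrying a tent function of height 1. At every node some window contains no value of $m_i$. Choose such a window, and keep it until the belief average of its tent exceeds $\kappa/10$. Then choose again. Let $A_i$ be the states above the current midpoint.

A tent is a combination of three functions $\min(\cdot,t)$ with coefficients $O(1/w)$. Each switch requires its average to rise by $\kappa/10$. The expected number of switches is thus $O(1/w)$.

Any other change of membership either is a jump of size at least $w/8$, or lands within $w/8$ of the midpoint. In the second case, condition on the next outcome. Unless it is a leaf or a switch, (3) bounds the mean of the next tent value by $1/10$. A jump of size $w/8$ then follows with probability at least $4/5$. The quadratic variation bounds the number of jumps. □

Apply the lemma to the posteriors $X_i(s_0,s)/x_i(s)$, with intervals of length $\kappa/(2n)$. This rounds them to bounded matrices $J_i(s,s_0)$ whose changes along the hidden path are summable. For $y=zX_i$, the unrounded matrix gives $yJ_iz^\top=\sum_sy(s)^2/x_i(s)\ge|y|^2$. After rounding we still have

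$$|yJ_i|\ge|y|/C\qquad(y\in U_i).\tag{4}$$

We also round each column of $\sigma_i$. Let $D_i$ be the diagonal matrix of that column. The matrices $D_i^{-1}M_{ij}D_j$ form another tree of plans, under which $1/\sigma$ is a martingale. Cut this tree, restarting from the uniform law, whenever the product $M$ since the last cut has $\mathrm{sv}_r(M)<2\kappa|M|$. The products that end in a cut satisfy

$$\sum\|\wedge^rM\|^{1/r}\le(2\kappa)^{1/r}n\le\tfrac12 .\tag{5}$$

This quantity is submultiplicative. Diagonal conjugation changes it by at most $T^C$, while the original product from $i$ to an internal descendant $j$ has $\mathrm{sv}_r\ge\kappa p_j/p_i$. So $t$ further cuts have probability at most $T^C2^{-t}$, and cuts are summable.

Between cuts, apply Lemma 5 to $\min(1,a/\sigma)$ and $[\frac12,1]$, for each power of two $a$ in the range of the payoffs. Let $\bar\sigma_i(s)$ be the least $a$ whose set contains $s$. Then $\sigma_i/2\le\bar\sigma_i\le2\sigma_i$.

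Now partition the non-root internal nodes.

- A node's *coarse cell* records $J_i$, $\bar\sigma_i$, its mode if any, and the normalized rows of its incoming edge rounded to powers of $1.01$. The number $N_0$ of coarse cells is moderate.
- Its *cell* $c_i$ also records those rows to powers of $1+\delta_1/10$, where $\delta_1=1/(CN_0)$. The number $N_1$ of cells is moderate.
- An *input* of cell $c$ is a nonnegative row vector that, for every node of $c$, is within a factor $1+\delta_1/4$ of a nonnegative combination of that node's incoming rows.
- An edge $ij$ *continues* if $j$ is internal and $\iota_{ij}\le\kappa\delta_1/4$. Other edges are *exits*. Exits are summable.

By (3), an input of $c_i$ gives each continuing edge probability $p_{ij}(1\pm\delta_1)$. An input of another cell in the same coarse cell gives $p_{ij}(1\pm0.1)$.

There are summable *charges* $\eta_i\in[1/T,C]$ such that all these inputs $y$ satisfy

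$$\sum_{\rm cont}yM_{ij}\bar\sigma_j\le(1+\eta_i)y\bar\sigma_i,\qquad
\sum_{\rm exit}yM_{ij}\sigma_j\le\eta_i\,y\bar\sigma_i,\qquad
\Big|\sum_{\rm cont}yM_{ij}J_j-yJ_i\Big|\le\eta_i|y| .\tag{6}$$

To obtain them, take $C$ times the largest conditional probability of an exit, a cut or a change of rounded value, under the original law and the $d$ transformed laws. Add $1/T+\sum_jp_{ij}\iota_{ij}^2$, and use $\eta_i=C$ at cuts. The first bound in (3), applied in each of these trees, gives (6). Summability transfers between the laws because their densities between cuts are within $\nu^{-C}$.

#### 3.2.3 Routes and loops

We prove by induction from the leaves that

$$M_{ij}\sigma_j\in(M_{ij}K)^{\delta/3}\quad\text{for every edge }ij.\tag{7}$$

One more backup then proves Lemma 4. Fix a non-root internal node, assume (7) below it, and restrict attention to its subtree.

Call $f\in K$ *cheap at $j$* if $M_{ij}f\le3M_{ij}\sigma_j$. Cheap payoffs exist by (7), and at the top node by one backup. Define

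$$K_c=\{f\in K:\ yf\le20\,y\bar\sigma_c\text{ for all inputs }y\text{ of }c\},\qquad B_c=K_c-K_c .$$

A cheap payoff satisfies these inequalities with 7 in place of 20, so $K_c$ has interior. For a linear functional $Z$ on payoffs, put $\|Z\|_c=\max_{B_c}Z$. We identify $Z$ with $d$ row vectors, and write $Z\in U$ when they all lie in $U$.

An *admissible* policy in cell $c$ may stop with a payoff in $K_c$, or run the link of any node $i$ in the same coarse cell. After an exit it must stop with a cheap payoff. After a continuing edge it must do so with probability $\min(1,2\eta_i)$, and otherwise it is in cell $c_j$. Its expected length is at most $T$.

Its α-vector satisfies the inequalities defining $K_c$. For $\eta<\frac12$ this follows from (6) and

$$3\eta+12\eta+20(1-2\eta)(1+\eta)\le20-5\eta,$$

and for $\eta\ge\frac12$ it is immediate. If this α-vector also lies in $K^{\delta'}$, mixing the witness with a cheap payoff shows that

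$$\alpha\in K_c+C\delta'B_c .\tag{8}$$

This applies to admissible controllers of moderate size. Varying their payoffs at voluntary stops $w$, made in cells $c_w$, gives

$$\sum_w\|ZM_w\|_{c_w}\le2\|Z\|_c .\tag{9}$$

A *route* is an admissible controller that tries to reach a given cell. Its *cost* is its expected total charge plus its probability of stopping voluntarily elsewhere, maximized over normalized inputs.

**Lemma 6 (Routes).** There is a pseudometric $\varrho$ on cells such that $c$ has a route to $c'$ of cost at most $\varrho(c,c')$, and

$$\eta_i^+=\eta_i+\sum_{\rm cont}p_{ij}\varrho(c_i,c_j)$$

is summable.

*Proof.* Fix a target $b$, and consider functions $\omega$ from cells to $[0,1]$ with $\omega(b)=0$. For a link $i$ available in $c$, put

$$\beta(c,i)=\eta_i+\sum_{\rm cont}p_{ij}\big(\omega(c_j)-\omega(c)\big)+\theta\sum_{\rm cont}p_{ij}|\omega(c_j)-\omega(c)|,$$

with $\theta=\delta_1$ if $c_i=c$ and $\theta=0.1$ otherwise. By Brouwer's theorem the map $\omega(c)\mapsto\min\{1,\omega(c)+\frac12\min_i\beta(c,i)\}$, $c\ne b$, has a fixed point.

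At this point every $\beta(c,i)$ is nonnegative, and one vanishes unless $\omega(c)=1$. Use that link, and give up where $\omega=1$. Then $\omega$ plus the accumulated charge is a supermartingale, so this route costs at most $\omega(c)$.

For a node $i$, let $\mu$ and $a$ be the sums over continuing edges of $p_{ij}(\omega(c_j)-\omega(c_i))$ and of its absolute value. Let $v$ be the maximum of $\omega$ on the coarse cell of $i$, and put $g=(v-\omega(c_i))\sum_{\rm cont}p_{ij}$. If $c_i\ne b$, the inequality $\beta\ge0$ at $c_i$ and at the maximizing cell gives

$$\mu\ge-\eta_i-\delta_1a,\qquad g\le\tfrac{10}9(\eta_i+\mu)+\tfrac19a .$$

Let $\phi(t)=2t+\sum_v(t-v)_+$, with one term for each coarse cell. The term for the cell of $i$ has drift at least $(a+\mu)/2-g$. Bounding the other terms by tangents, the drift of $\phi(\omega)$ over continuing edges is at least

$$a/4-(N_0+4)\eta_i .$$

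If $c_i=b$, it is at least $2a$. Since $0\le\phi\le N_0+2$, and charges and exits are summable, $a$ is summable. Take $\varrho(c,c')=\max_b|\omega_b(c)-\omega_b(c')|$. □

Put $L_0=C4^u$ and $\tau=1/(CN_1L_0)$. A cell is *light* if one of its nodes has $\eta^+\le\tau$. We give each light cell $c$ a *reset* and a subspace $V_c$. In case (A) the reset is empty and $V_c$ is the mode.

In case (B), take the node $i$ of $c$ with least $\eta^+$. Run its link and then a route back to $c$. The rows of the return matrix are inputs, so they are within $\delta_1$ of $U_i$. Its $(r+1)$-st exterior power therefore has norm at most $\frac12$.

The reset repeats this loop $L_0$ times, at cost at most $2L_0\eta_i^+$. The entries of its matrix are within factors $\nu^{-C}$ of each other. So we may truncate it to rank $r$ as before, with negligible relative change. The slack in the definition of inputs and the term $5\eta$ above absorb this change. Let $V_c$ be its row space.

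By (6), a route of cost $\omega$ with matrix $P$ satisfies $|yPJ_{c'}-yJ_c|\le C\omega|y|$ on inputs. Apply this to the reset and the rows of $X_i$. It shows that (4) holds on $V_c$, and that each $y\in V_c$ is a signed combination of inputs of total mass at most $C|y|$.

A *move* is a route followed by a reset. We obtain two facts about the norm $|\cdot|$.

- A move of cost at most $1/C$ shrinks vectors of $U_j$ or $V_c$ by at most a constant factor.
- A move of cost $\omega$ from $c$ to $c$ displaces each $y\in V_c$ by at most $C\omega|y|$.

The norms $\|\cdot\|_c$ may differ from $|\cdot|$ by powers of $T$. We pass to them using determinants, which do not depend on the norm. In dimension $nd$, an operator with moderate norm and determinant at least $C^{-nd}$ in absolute value has a moderate inverse, by Cramer's rule in an Auerbach basis. We call this the *inverse bound*. It applies to a map between two spaces after composing it with a move back.

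**Lemma 7 (Loops).** Let an admissible controller from $c$ to $c$ act on continuation payoffs by $\sigma\mapsto P\sigma+a$. Suppose $V_cP\subset V_c$ and $|yP-y|\le\omega|y|$ on $V_c$. Then

$$|Z(P\sigma+a-\sigma)|\le\Lambda\omega\|Z\|_c\qquad(Z\in V_c,\ \sigma\in K_c+B_c).$$

*Proof.* Repeat the loop, stopping before each pass with probability $\omega/(1+\omega)$ and payoff $\sigma\in K_c$. The stopping matrix is $G=\omega((1+\omega)I-P)^{-1}$, and the α-vector is

$$\sigma+G(P\sigma+a-\sigma)/\omega .$$

By (8), $|ZG(P\sigma+a-\sigma)|\le2\omega\|Z\|_c$. By (9), $G$ has norm at most 2. Its eigenvalues on $V_c$ have modulus at least $\frac12$, so the inverse bound lets us remove $G$. Affine combinations extend the result to $K_c+B_c$. □

For $\eta_i^+\le\tau$ and a continuing edge, let $g_{ij}:V_{c_i}\to U_j$ be multiplication by $M_{ij}/p_{ij}$. A vector $y\in V_{c_i}$ differs from a vector of $U_i$ by at most $C\delta_1|y|x_i$ entrywise. So $g_{ij}$ shrinks $|\cdot|$ by at most a constant factor.

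Let $q$ be the probability of those edges with $\|g_{ij}\|>\Lambda_1$. Run link $i$, stop on these edges, and otherwise move back to $c_i$. Apply Lemma 7, vary the payoffs at the stops, and sum over an Auerbach basis. This gives

$$\Lambda_1q\le\Lambda(q+L_0\eta_i^+),$$

with $\Lambda$ independent of $\Lambda_1$. For $\Lambda_1=2\Lambda$ we get $q\le L_0\eta_i^+$.

Call $j$ *regular* if its edge $ij$ lies in the subtree and continues, $\|g_{ij}\|\le\Lambda_1$, and $\eta_i^+,\eta_j^+,\varrho(c_i,c_j)\le\tau$. Irregular nodes are summable. For regular nodes, $g_{ij}$ has a moderate inverse.

#### 3.2.4 Segments

A *segment* starts at a regular node $0$, in cell $b$. It follows the tree as an admissible policy, including the compulsory stops. Let $Y_j:U_0\to U_j$ be the product from $0$ to $j$, divided by $p_j/p_0$. The segment also stops on reaching a node that is irregular, or has $\varrho(b,c_j)>\tau$, or has $\|Y_j\|>4nd$.

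Inside a segment, $Y_j$ has a moderate inverse. To apply the inverse bound, return by a move to the cell of the parent of $0$, followed by the map $g$ of the edge into $0$.

From here on, $p_i$ and $p_{ij}$ are probabilities within the segment and include survival.

**Lemma 8 (Segments).** Let $1/\varepsilon$ be moderate. For suitable moderate $m$ and $1/\delta'$, every α-vector of a segment with admissible payoffs satisfies

$$Z\alpha\le\max_{K_b}Z+\varepsilon\|Z\|_b\qquad(Z\in U_0).$$

*Proof in case (B).* Consider admissible policies that run at most $m+1$ links between successive moves. Up to a negligible truncation, they belong to $\mathcal M_r(\mathrm{FSC}(\mathcal L)^{m+2})$, with modes $V_c$. So (8) holds for them.

Let $\Phi^t_c(Z)$ be the best value of $Z$ for such a policy that runs at most $t$ links before its first move. The loss from having to move immediately is

$$e_j(Z)=\Phi^m_{c_j}(Z)-\Phi^0_{c_j}(Z)\ge0 .$$

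Fix a node $i$ of the segment, in cell $c$. Let $\sigma\mapsto P\sigma+a$ describe link $i$ followed by a move back to $c$. For $Z\in V_c$, subadditivity of $\Phi^{m+1}_c$ gives

$$\Phi^{m+1}_c(Z)\ge\sum_jp_{ij}\,e_j(Zg_{ij})+\Phi^{m+1}_c(ZP)+Za .$$

By Lemma 7 the last two terms total at least $\Phi_c^{m+1}(Z)-\Lambda\eta_i^+\|Z\|_c$. Therefore

$$\sum_jp_{ij}\,e_j(Zg_{ij})\le\Lambda\eta_i^+\|Z\|_c .\tag{10}$$

Each $\Phi^{t+1}$ dominates the one-link backup of $\Phi^t$. So $\bar\Phi=\frac1m\sum_{t=1}^m\Phi^t$ dominates the backup of $\bar\Phi-e/m$. Iterating over the segment gives

$$Z\alpha\le\Phi_b^m(Z)+\frac1m\sum_{j\ne0}p_j\,e_j(ZY_j).$$

Average over the unit ball of functionals $Z\in U_0$. The maps $Y_j$ and $g_{ij}$ and their inverses are moderate, and $e_j$ is nonnegative and homogeneous. A change of variables thus bounds the average of $e_j(ZY_j)$ by $\Lambda$ times that of $e_j(Zg_{ij})$. By (10) and summability, the last term has average at most $\Lambda/m$.

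Let $t$ be the maximum of $Z\alpha-\max_{K_b}Z$ on the unit ball. This function is $(1+t)$-Lipschitz, and its positive part has average at most $\Lambda/m+C\delta'$. It exceeds $t/2$ on a fraction at least $(t/(4+4t))^{nd}$ of the ball. Hence $t\le\varepsilon$ for moderate $m$ and $1/\delta'$. □

*Proof in case (A).* We proceed in five steps.

**Step 1: common coordinates.** Let $E_c$ be the space of payoffs modulo those annihilated by $V_c$, normed by the image of $B_c$. Take a minimum spanning tree, under $\varrho$, of the segment's cells.

Following routes along its path from $c$ to $c'$ defines an affine map $\mathsf t_{cc'}:E_{c'}\to E_c$. Every edge of this path has length at most $\varrho(c,c')$, so the cost is at most $N_1\varrho(c,c')$. These maps have moderate inverses.

Identify each $E_c$ with $E=E_b$ through $\mathsf t_{cb}$, and put the origin in $K_b$. If $c''$ is the median of $c,c',b$ in the spanning tree, then $\mathsf t_{cc'}$ becomes a conjugate of the loop $\mathsf t_{c''c'}\mathsf t_{c'c''}$. Lemma 7 gives, on bounded sets,

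$$\mathsf t_{cc'}=\mathrm{id}+O(\Lambda\varrho(c,c')).\tag{11}$$

In these coordinates the segment's α-vectors satisfy

$$v_i=a_i+\sum_jp_{ij}(I+\Delta_{ij})v_j,\qquad Y_j=Y_i(I+\Delta_{ij}),$$

where $j$ ranges over children inside the segment and $\|\Delta_{ij}\|\le\Lambda$. Put $q_i=1-\sum_jp_{ij}$ and

$$\zeta_i=\eta_i^++q_i+\|a_i\|+\Big\|\sum_jp_{ij}\Delta_{ij}\Big\|+\sum_jp_{ij}\|\Delta_{ij}\|^2 .$$

Apply Lemma 7 to link $i$ followed by the spanning-tree route back, and use (11). This bounds the third and fourth terms by $\Lambda(\eta_i^++q_i)$. Thus $Y_i$ is a moderately bounded process with moderate total drift, and its quadratic variation is moderate. Since $Y_i^{-1}$ is moderate,

$$\sum_ip_i\zeta_i\le\Lambda .\tag{12}$$

**Step 2: smoothing.** Let $\Psi_c$ be the support function of $K_c$ in $E$. By (8) and (11),

$$\tilde\Psi_c(Z)=\max_{c'}\big[\Psi_{c'}(Z)-\Lambda\varrho(c,c')\|Z\|\big]$$

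is within $\Lambda\delta'\|Z\|$ of $\Psi_c(Z)$. It is $\Lambda\|Z\|$-Lipschitz in $c$.

Fix a functional $z$ with $\|z\|\le1$. Let $\xi$ have a smooth symmetric density on the ball of radius $\varepsilon/2$, with moderate derivatives up to order three. Define

$$W_c(Y)=\mathbb E\,\tilde\Psi_c((z+\xi)Y),$$

and define $W^\circ_c$ in the same way from $\Psi_c$.

Where $Y^{\pm1}$ are moderate, a change of variables puts derivatives on the density. So the derivatives up to order three of $W_c$ and $W_c^\circ$ are moderate, and those of $W_c-W_{c'}$ are at most $\Lambda\varrho(c,c')$. By Taylor's formula, the one-step gain

$$\mathcal G_i(Y)=zYa_i+\sum_jp_{ij}W_{c_j}(Y(I+\Delta_{ij}))-W_{c_i}(Y)$$

and its gradient are at most $\Lambda\zeta_i$. Terms with $\|\Delta_{ij}\|>\frac12$ are bounded directly. Telescoping gives

$$zv_0-W_b(I)=\sum_ip_i\mathcal G_i(Y_i).\tag{13}$$

**Step 3: stationary imitation.** Let $h$ be small, with $1/h$ moderate. End a *phase* after step $i$ by a coin of probability $\min(1,\zeta_i/h^2)$, and also whenever $\|\Delta_{ij}\|>h$. By (12) there are at most $\Lambda/h^2$ phases in expectation.

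Fix a phase that starts in cell $c_*$ with product $Y_*$. Let $\mu_i$ be its conditional probabilities of visiting the nodes. Consider the controller that, in cell $c$, draws a node $i$ of $c$ with probability proportional to $\mu_i$ and runs its link, with the same ending rules.

Under the probabilities $p_{ij}$, flow conservation shows that this controller uses each $i$ exactly $\mu_i$ times in expectation. Let $\tilde Y_t$ be its running product of factors $I+\Delta$. With final payoffs $v$, its α-vector in $E$ is

$$\mathbb E\Big[\sum_t\tilde Y_ta_{i_t}+\tilde Y_{\rm end}\,v\Big],$$

where the last term is absent if it leaves the segment.

On non-final steps $\|\Delta\|\le h$. From any cell, the conditional means of these increments have expected total norm at most $2h$, and their second moments have expected total at most $h^2$. Doob's inequality, applied repeatedly, shows that before the final step

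$$\mathbb P\big(\sup_t\|\tilde Y_t-I\|>\exp(l\Lambda h)-1\big)\le2^{-l}\qquad(l=1,2,\dots).\tag{14}$$

The same holds for the original phase, and sums of increments have exponential tails at scale $\Lambda h$. Leaving the ball of radius $\sqrt h$ therefore contributes $O(h^3)$ to each expectation below, and we stop the comparison there.

It follows that the expected gains of the phase and of the controller both equal

$$\sum_i\mu_i\mathcal G_i(Y_*)+O\Big(\Lambda\sqrt h\sum_i\mu_i\zeta_i+h^3\Big).\tag{15}$$

Give the controller a counter $\Theta$, in coordinates moderately equivalent to the operator norm. It adds $\Delta$ on each non-final step, except for steps in one uniformly random residue class modulo $m$.

Let $\tilde Y$ be the product just before the final step. Then $\tilde Y-I-\Theta$ consists of $\sum_t(\tilde Y_t-I)\Delta_t$ and the omitted increments. Splitting each into martingale and drift parts gives

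$$\mathbb E\|\tilde Y-I-\Theta\|^2\le\Lambda h^2(h+1/m).\tag{16}$$

**Step 4: closure under the counter.** Suppose each final edge $ij$ pays a trigonometric polynomial in $\Theta$ of moderate degree. Suppose its values lie in $K_{c_j}$ and are entrywise within a moderate factor of each other. We claim that the controller's α-vector is within $h^3$ of $K_{c_*}$ in $E$. In this step only, $\Lambda$ may depend on $h$ and $m$.

Cut the run into *rounds* by the rule of Step 3, with $h_1\ll h$ in place of $h$. Modify the controller as follows. Before each round, and before a final payment, it stops with probability $\delta_2$ and pays the centroid of the current $K_c$. After $t$ rounds it does so surely.

Let $\varsigma_t(\Theta)$ be its α-vector as a function of the initial counter, for a given cell and step number modulo $m$. It has the same degree and ratio bounds as the final payments. We show by induction on $t$ that it takes values in $K_c$, with a margin $(\delta_2/\Lambda)B_c$.

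Let $\psi(\Theta)$ be the one-round backup of the functions $\varsigma_{t-1}$ and the final payments. Group the round into blocks of $m$ links, each starting at an uncounted step. Replace each continuation by its quadratic Taylor polynomial in the total increment of the completed blocks. The increments of the first and last partial blocks determine the centre of expansion.

By Bernstein's inequality the remainder is cubic, with coefficients in $\Lambda B_c$. Condition on the first link and apply (14) with $h_1$. Then apply (9) to that link. This shows that the replacement changes $\psi$ by an element of $\Lambda h_1^3B_c$.

After the first link of a block, the belief lies in the current mode, whatever the initial state. So (3) applies at every counted step. Let $\chi$ be that step's coin probability. By Cauchy–Schwarz, the increment on outcomes that continue the round has mean at most $\Lambda h_1\chi$ and second moment at most $\Lambda h_1^2\chi$. Hence the block increments, divided by $\Lambda h_1$, are scores that satisfy (2) with $\theta=\frac12$.

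Take $\delta_2=\Lambda'(h_1^3+\delta')$, with $\Lambda'$ large and moderate. By the margin and the ratio bound, the Taylor polynomials are patches of radius $4^u$. The replaced backup is thus at most $m$ links followed by a counter controller, so it lies in $K^{3\delta'}$. The argument for (8) now gives

$$\psi\in K_c+\Lambda(h_1^3+\delta')B_c .$$

Mixing with the centroid restores the margin, since $B_c\subset(nd+1)(K_c-\text{centroid})$. This completes the induction.

As $t\to\infty$, the modification changes the α-vector in $E$ by at most $\Lambda\delta_2/h_1^2$. Choosing first $h_1$ and then $\delta'$ proves the claim.

**Step 5: comparison.** Reduce $\Theta$ to the unit torus and add independent noise. Let the noise density be a product Fejér kernel mixed with a little of the uniform density, with second moment at most $h^3$. Call the centred representative $\hat\Theta$, and put $\hat Y=(I+\hat\Theta)(I+\Delta_{\rm final})$.

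For each $\xi$, let the controller pay the point of the final $K_c$ that maximizes $(z+\xi)Y_*\hat Y$. After averaging over the noise, this payment has the form required in Step 4. So the value of $(z+\xi)Y_*$ on the controller is at most $\Psi_{c_*}((z+\xi)Y_*)+\Lambda h^3$.

Now average over $\xi$. The final payment gives the tangent of $W^\circ_c$ at $Y_*\hat Y$, evaluated at $Y_*\tilde Y_{\rm end}$. This is at least

$$W_c^\circ(Y_*\tilde Y_{\rm end})-\Lambda\|\tilde Y_{\rm end}-\hat Y\|^2 .$$

By (16), the controller's expected gain is at most $\Lambda(h^3+h^2/m+\delta')$. Sum over phases, using (12), (13) and (15):

$$zv_0\le\Psi_b(z)+\varepsilon/2+\Lambda\big(\sqrt h+1/m+\delta'/h^2\big).$$

This $\Lambda$ is independent of $h$, $m$ and $\delta'$, which can therefore be chosen as required. □

**Proof of Lemma 4.** Varying the stopping payoffs in Lemma 8 gives (9) for segments and $Z\in U_0$. Summing over an Auerbach basis shows that a segment ends with $\|Y_j\|>4nd$ with probability at most $\frac12$.

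All other endings are summable. They are exits, compulsory stops, irregular nodes, or the accumulation of $\varrho$-distance $\tau$. So the subtree splits into a summable number of segments and single links at irregular nodes.

Truncate after $L=4^u\Lambda$ of these parts, and pay the covering points supplied by (7). This changes the top α-vector negligibly. After multiplication by the incoming edge, each new α-vector $\tilde\sigma_j$ is within a factor $1.1$ of $\sigma_j$.

Suppose (7) holds for $\tilde\sigma$, with precision $\varepsilon'$, at the ends of a segment. The witnesses and covering points there are cheap. Their backups $\alpha''$ and $\alpha'$ satisfy

$$\tilde\sigma_0+\varepsilon'\alpha''=(1+\varepsilon')\alpha',\qquad\alpha''\le2\tilde\sigma_0 .$$

Multiply by the edge into $0$. By Lemma 8, both backups then lie in the image of $K_b+\varepsilon B_b$. The image of every point of $K_b$ is at most $C$ times that of $\tilde\sigma_0$. Padding gives (7) at $0$ with precision $\varepsilon'+C\varepsilon$. A single link adds at most $2\delta'$, by (1).

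Take $\varepsilon=\delta/(CL)$ and absorb the truncation by fatness. This completes the induction (7), and Lemma 1(c) gives the reduction. □

**Proof of Theorem 2.** We use induction on $k$. Let $\mathcal P_r$ consist of the trees in $\mathcal M_k(\mathcal C)$ with $\mathrm{sv}_r(M_i)\ge2\kappa|M_i|$ at every internal node. Then $\mathcal P_1=\mathcal M_k(\mathcal C)$, and $\mathcal P_k$ reduces to $\mathcal C$ by Lemma 4(A).

For $r<k$, cut a tree of $\mathcal P_r$ into consecutive maximal pieces from $\mathcal P_{r+1}$. Group these into links of $L=C4^u$ pieces. By (5), with $r+1$ in place of $r$, the links satisfy the rank condition of Lemma 4.

The theorem holds for $r$ by induction. So Lemma 4(B) reduces $\mathcal P_r$ to $\mathcal P_{r+1}^L$, and Lemma 1(b) reduces that class to $\mathcal P_{r+1}$. The number of reductions composed depends only on $n$. □

**Proof of Theorem 1.** Let $\mathcal C$ be the class of single actions. Choose $2^u=\Theta(\ell)$, with a large constant, and $T=2^{2^u}$.

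A query for $\mathcal C$ asks for a Minkowski sum over observations and a convex hull over actions. Compute both along balanced binary trees, compressing by Lemma 1(a) at each node. A constant below the tolerance keeps the partial sums positive. The depth is $O(\log(|A||O|))$, so the time is $|A||O|$ times a moderate factor.

Theorem 2 with $k=n$ now answers queries for all policies of depth $T$ in the stated time. Use $F=\{\mathbf 1+\mathbf 1_{\rm win}\}$ and $\delta=\epsilon/10$. Select the point $\sigma$ of the answer that maximizes $b_0\sigma$, and return $\hat V=(b_0\sigma-1)HR_{\max}$.

Truncation at depth $T$ loses at most $\gamma^T\le\epsilon/10$ in winning probability, and the cover loses at most $2\delta$. Soundness supplies a policy that wins with probability at least $b_0\sigma-1-T^{-2}$. It may act arbitrarily after stopping. □

## 4 Rank-Recursive Planner

The cells, charges and resets occur only in the analysis. The planner enlarges sets of α-vectors under a few operations. Given a procedure for $\mathcal C$, the procedure $\mathrm{PLAN}(k,\mathcal C)$ is built as follows.

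1. **Top rank.** Answer queries for $\mathcal P_k$ by the iteration of Lemma 1(c), using compositions, controllers and counter controllers over $\mathcal C$.
2. **Lower ranks.** For $r=k-1,\dots,1$, put $\mathcal L=\mathcal P_{r+1}^L$. Answer queries for $\mathcal P_r$ by the same iteration, using controllers over $\mathcal L$ and $\mathrm{PLAN}(r,\mathrm{FSC}(\mathcal L)^{m+2})$.
3. **Output.** Return the procedure for $\mathcal P_1$.

**Calculating the value.** Call $\mathrm{PLAN}(n,\text{single actions})$ and maximize at $b_0$. The cover does not depend on $b_0$, so one call serves every initial belief.

**Executing the policy.** Each point is stored with the mixture, composition or loop that produced it. The agent follows these records and maintains the counters. When it reaches a patch, it writes the patch's value as a mixture of stored continuations and samples one.

## 5 Conclusion

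With a fixed number of states, every discounted POMDP can be solved to fixed normalized accuracy in time $H^{o(1)}$. The power of the horizon in bounds for belief discretization is therefore not inherent to planning.

The constant $c$ is very large, and we report no experiments. The dependence on $1/\epsilon$ is quasi-polynomial, so the theorem does not improve on grids when $\epsilon$ is as small as $1/H$. Whether the time can be made polynomial in $\log H$ and $1/\epsilon$ remains open.
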